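# Metric Entropy Determines the Communication Cost of Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data are split across machines, learning as well as a centralized algorithm requires communication. Acharya, De Sa, Foster and Sridharan (2019) showed that some hypothesis classes need far fewer bits than they have parameters, and asked which properties of a class make this possible. We answer their question for stochastic convex optimization with Euclidean-Lipschitz losses over an arbitrary compact convex set. Let $H(r)$ be the metric entropy of the set at scale $r$, and let each machine hold $n$ examples. We prove that the number of bits needed for excess risk $\varepsilon$ is
$$\sup_{r\ge \varepsilon}\Big(1+\frac{r^2}{n\varepsilon^2}\Big)H(r),$$
up to constant factors in $\varepsilon$ and powers of $\log(1/\varepsilon)$. None of these factors depends on the dimension. In our protocol, each machine speaks once, and all but the last report one-bit random projections of a local proximal step. Our lower bound holds for fully interactive protocols. It rests on a dichotomy: a convex set of large Gaussian width is either expensive to describe, or has a low-dimensional projection that supports a hard estimation problem.

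## 1. Introduction

Convex Lipschitz problems can be learned to excess risk $O(1/\sqrt N)$ from $N$ examples, whatever the number $d$ of parameters. Communication does not enjoy the same freedom. If the examples are spread over $m$ machines, relaying the iterate of stochastic gradient descent costs $\tilde O(md)$ bits, and for the Euclidean ball this cannot be substantially improved.

Structured hypothesis sets can be much cheaper. Acharya et al. (2019) learn over the $\ell_1$ ball at the centralized rate with communication logarithmic in $d$. Their method sparsifies the iterates, so it is tied to sets with a sparse structure. They ask which abstract properties of a hypothesis class allow communication sublinear in $d$. They also ask whether such savings are compatible with parallelism, since their machines work one after another.

In this paper, we determine the communication cost of every compact convex set under Euclidean-Lipschitz convex losses. The answer is the quantity
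$$\Gamma_n(\varepsilon)=\sup_{r\ge\varepsilon}\Big(1+\frac{r^2}{n\varepsilon^2}\Big)H(r).\tag{1}$$
It has a simple reading. Comparing two hypotheses at distance $r$ to accuracy $\varepsilon$ takes $r^2/\varepsilon^2$ examples, hence about $1+r^2/(n\varepsilon^2)$ machines. Formula (1) charges $H(r)$ bits to each of these machines and keeps the most expensive scale.

We prove that the optimal number of bits lies between $c\,\Gamma_n(16\varepsilon)/\log^6(1/\varepsilon)$ and $C\log^2(1/\varepsilon)\,\Gamma_n(\varepsilon/C)$, for universal constants $c,C$. The set need not be symmetric and the losses need not be smooth. The protocol runs in $O(\sqrt m)$ rounds.

## 2. Related Work

**Sublinear communication.** The closest work is Acharya et al. (2019). They treat subsets of the $\ell_1$ ball with $\ell_q$-bounded gradients, with extensions to matrices, and give a Johnson–Lindenstrauss protocol for $\ell_2$-bounded linear models. Their lower bounds concern $\ell_\infty$-bounded features and build on Shamir (2014).

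**Random projection and quantization.** Mayekar and Tyagi (2020) show that $\Theta(d)$ bits per stochastic gradient are needed for a worst-case Euclidean domain. Kasiviswanathan (2021) projects gradients to a dimension governed by the Gaussian width of the domain. Both transmit a message at every gradient step. Gaussian width also governs one-bit compressed sensing (Plan and Vershynin, 2013), whose measurements we use. Nadjahi et al. (2024) bound generalization error by counting quantized coordinates in a data-independent random subspace and adding a distortion term. Theorem 4.1 uses the same kind of accounting for messages.

**Stochastic optimization.** Our local step and its stability analysis follow the minibatch-prox method (Wang, Wang and Srebro, 2017; Bousquet and Elisseeff, 2002). The outer loop is accelerated dual averaging (Tseng, 2008), with a self-bounding argument as in Cotter et al. (2011). We smooth its potential with Gaussian noise, as in Abernethy et al. (2014).

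**Lower bounds and convex geometry.** Tight communication bounds are known for mean estimation (Zhang et al., 2013; Braverman et al., 2016). We use the Fisher information method of Barnes, Han and Özgür (2020). To locate a hard problem inside a general set, we use Pisier's (1980) approximation of the linear Hermite projection, in the spirit of Milman and Pisier (1987). Lemma B.2 is a version of the geometric lemma of Milman and Szarek (2000), proved by a midpoint argument familiar from approximately convex sets (Casini and Papini, 1993).

**Our work.** To our knowledge, no earlier result gives matching bounds for general convex sets. We count only communication and make no claim of computational efficiency.

## 3. Preliminaries

Let $\mathrm W\subset\mathbb R^d$ be compact and convex. After scaling and translating, we assume that it has diameter $1$ and contains $0$. All vector norms are Euclidean, and $c,C>0$ denote universal constants that may change from line to line.

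An *example* is a convex, $1$-Lipschitz function $f:\mathrm W\to\mathbb R$, such as the loss $\ell(\cdot,z)$ of a data point. Additive constants play no role, so we may assume $f(0)=0$. Given a distribution $\mathcal D$ over examples, let $F(w)=\mathbb E_{f\sim\mathcal D}f(w)$ and $F^\star=\min_{\mathrm W}F$. Each of $m$ machines holds $n$ independent examples from $\mathcal D$, and $N=mn$.

### 3.1 Communication protocols

The machines write bits on a common blackboard and may share random coins. The transcript so far and the coins determine who writes next, or that the protocol stops. The output $\hat w\in\mathrm W$ is a function of the transcript and the coins. The *cost* is the maximal length of the transcript. A protocol is *$\varepsilon$-accurate* if $\mathbb EF(\hat w)-F^\star\le\varepsilon$ for every $\mathcal D$. A *round* is a group of messages that do not depend on each other.

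We call a protocol *one-pass* if the machines speak at most once each, in a fixed order, and use only private coins. This is the model of Acharya et al. (2019), whose Theorem 1 gives the following in our setting.

**Theorem 3.1** (Acharya et al., 2019). *If $\mathrm W$ lies in the unit $\ell_1$ ball, there is an $O(1/\sqrt N)$-accurate protocol of cost $O((N+m^3)\log d+m\log N)$.*

### 3.2 Metric entropy and Gaussian width

An *$r$-net* of $\mathrm W$ is a subset of $\mathrm W$ within distance $r$ of each of its points. The *metric entropy* $H(r)$ is the base-2 logarithm of the smallest size of an $r$-net. The *Gaussian width* of a bounded set $X$ is $\mathrm{gw}(X)=\mathbb E\sup_{x\in X}\langle x,G\rangle$, where $G$ is a standard Gaussian vector.

We use two standard facts. For $k$ vectors $v_i$ of norm at most $1$,
$$\mathbb E\max_i\langle v_i,G\rangle\le\sqrt{2\ln k},\qquad \mathbb E\max_i\langle v_i,G\rangle^2\le C\ln(2k).\tag{2}$$
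*Sudakov's inequality* states that $\mathrm{gw}(X)\ge cr\sqrt{\ln k}$ if $X$ contains $k$ points at mutual distance at least $r$.

## 4. Communication Upper Bounds for Convex Hypothesis Sets

A machine should summarize all of its examples in a single short message. For nonsmooth losses, an averaged gradient is a poor summary because it is valid only at one point. We use a proximal step instead, and transmit the signs of a few random projections of it.

### 4.1 A first bound via Gaussian width

**Theorem 4.1.** *Let $T\ge1$ be an integer with $m\ge T^2+1$, and let $\eta>0$. Let $\mathrm V\subseteq\mathrm W$ be a compact convex set within distance $1/T$ of every point of $\mathrm W$. There is a protocol with $T+1$ rounds in which $T^2$ machines send at most*
$$\mathrm{gw}(\mathrm V)^2+C\log\log(4T)$$
*bits each, one more machine sends $\lceil H(\eta)\rceil$ bits, and for every $\mathcal D$,*
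$$\mathbb EF(\hat w)-F^\star\le\frac{2000}{T\sqrt n}+\eta.$$

The first term is the centralized rate for the $T^2n$ examples used. The length of the short messages does not depend on $n$, and it ignores any width that $\mathrm W$ has below scale $1/T$.

To describe the protocol, set $\delta=1/T$, $\gamma=\delta\sqrt n$, $\omega=\max\{1,\mathrm{gw}(\mathrm V)\}$ and $k=\lceil\omega^2\rceil$.

**Local step.** Let $F_Z$ be the average of a machine's examples $Z$. Given a query $y\in\mathrm W$, the machine computes
$$v_Z(y)=\arg\min_{v\in\mathrm W}\Big\{\gamma F_Z(v)+\tfrac12\|v-y\|^2\Big\},\qquad g=g_Z(y)=y-v_Z(y).$$

**Message.** Let $R$ be the smallest of $\delta,2\delta,4\delta,\dots$ with $R\ge\|g\|$. Let $g^+=(g,\sqrt{R^2-\|g\|^2})\in\mathbb R^{d+1}$. The shared coins provide fresh standard Gaussian vectors $G_1,\dots,G_k\in\mathbb R^{d+1}$. The machine sends $R$ and the signs $b_l=\operatorname{sign}\langle G_l,g^+\rangle$. The decoded vector $\hat g$ consists of the first $d$ coordinates of
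$$\sqrt{\pi/2}\;\frac Rk\sum_{l=1}^k b_lG_l.$$

**Outer loop.** Define the potential
$$\Phi(\theta)=\mathbb E\max_{v\in\mathrm V}\Big\{\langle\theta+G/\omega,v\rangle-\tfrac12\|v\|^2\Big\}.$$
Let $a_t=t/320$, $A_t=a_1+\dots+a_t$, $A_0=0$, $\theta_0=0$ and $x_0=p_0=\nabla\Phi(0)$. In round $t=1,\dots,T$, a new group of $T$ machines answers the query $y_t$. With $\bar g_t$ the average of their decoded vectors,
$$y_t=\frac{A_{t-1}x_{t-1}+a_tp_{t-1}}{A_t},\quad \theta_t=\theta_{t-1}-a_t\bar g_t,\quad p_t=\nabla\Phi(\theta_t),\quad x_t=\frac{A_{t-1}x_{t-1}+a_tp_t}{A_t}.$$
Finally, an unused machine computes $v_Z(x_T)$ and posts the nearest point of a smallest $\eta$-net. This point is the output.

The decoding error has norm about $R\sqrt{d/k}$, so the usual analysis through second moments would depend on $d$. The proof (Appendix A.1) uses that most of this error is Gaussian. Gaussian noise of variance $\lambda$ per direction raises $\Phi$ by at most $\lambda\omega^2/2$ on average, at every point.

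### 4.2 An entropy bound without shared randomness

**Theorem 4.2.** *Let $0<\varepsilon\le1/32$ and $mn\ge C/\varepsilon^2$. There is an $\varepsilon$-accurate one-pass protocol with $O(1+1/(\varepsilon\sqrt n))$ rounds and cost at most*
$$C\log^2(1/\varepsilon)\;\Gamma_n(\varepsilon/C).$$

The condition on $mn$ is necessary up to the constant even without communication limits, since $\mathrm W$ contains a unit segment. The proof (Appendix A.2) takes $\mathrm V$ to be the convex hull of a net and bounds its width by chaining. It then removes the shared coins by the argument of Newman (1991).

## 5. Communication Lower Bounds for Convex Hypothesis Sets

The results of this section allow any number of machines, any pattern of interaction, and shared coins.

### 5.1 A first bound via low-dimensional projections

**Proposition 5.1.** *Let $P$ be an orthogonal projection of rank $j\ge1$, and let $X\subseteq P\mathrm W$ be a nonempty set contained in a ball of radius $R>0$. Every $\varepsilon$-accurate protocol of cost $B$ satisfies*
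$$\varepsilon\ge\frac{\mathrm{gw}(X)^2}{32\,R\sqrt{j}\,\sqrt{n(B+j)}}.$$

This bound has the desired order $\mathrm{gw}(X)/\sqrt{nB}$ under two conditions. The width of $X$ should be close to its largest possible value $R\sqrt j$, and $j$ should be $O(B)$. Neither follows from the entropy of $\mathrm W$ at a single scale. For example, a simplex has exponentially more dimensions than bits of entropy at constant scale.

### 5.2 A matching bound via convexity

The next result says that both conditions can be met, up to logarithms, whenever $\mathrm W$ has a small net. Write $L=\lceil2\log_2(1/\varepsilon)\rceil$.

**Theorem 5.2.** *There is a universal constant $C_1$ with the following property. Let $0<\varepsilon\le1/32$ and $B\ge1$, and let $S$ be a $4\varepsilon$-net of $\mathrm W$ with $|S|\le2^{B+1}$. Then at least one of the following holds:*

*(i) $\mathrm{gw}(S)\le C_1L^2\varepsilon\sqrt B$.*

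*(ii) There are an orthogonal projection $P$ of rank $j\le CB$ and a set $X\subseteq P\mathrm W$, contained in a ball of radius $R$, such that*
$$\frac{\mathrm{gw}(X)^2}{R\sqrt j}\ge\frac{c\,\mathrm{gw}(S)}{L^3}.$$

An accurate protocol must be able to name any point of $\mathrm W$ approximately, so its cost bounds the size of a net. In case (i), this cost is already large. In case (ii), Proposition 5.1 applies. This yields our main lower bound.

**Theorem 5.3.** *Let $0<\varepsilon\le1/32$. For all $m$ and $n$, every $\varepsilon$-accurate protocol has cost at least*
$$\frac{c\,\Gamma_n(16\varepsilon)}{\log^6(1/\varepsilon)}.$$

The three results are proved in Appendix B.

### 5.3 Applications

**When is sublinear communication possible?** At the centralized rate $\varepsilon=C/\sqrt N$, Theorems 4.2 and 5.3 show that the optimal cost is
$$\sup_{r\gtrsim1/\sqrt N}(1+mr^2)\,H(r)$$
up to powers of $\log N$. In particular, a family of convex sets can be learned at this rate with $\mathrm{poly}(N,\log d)$ bits, for all $m$ and $n$, if and only if $H(r)\le\mathrm{poly}(1/r,\log d)$.

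**Examples.** The table combines the formula with known entropy estimates (Birman and Solomjak, 1967; Schütt, 1984; Hinrichs, Prochno and Vybíral, 2017). It omits powers of $\log N$, and powers of $\log d$ in the second and third rows. Constants may depend on $p$ and $\kappa$. In the last two rows, $d$ is sufficiently large in terms of $N$.

| Hypothesis set | $H(r)$ | Optimal cost |
|---|---|---|
| Euclidean ball | $d$ | $md$ |
| $\ell_p$ ball, $1<p<2$ | $\min\{r^{-2p/(2-p)},d\}$ | $N^{p/(2-p)}$ if this is at most $d$, otherwise $d+md^{2-2/p}$ |
| Nuclear-norm ball in $\mathbb R^{D\times D}$ | $\min\{D/r^2,D^2\}$ | $D(m+\min\{N,D\})$ |
| Ellipsoid $\sum_l l^{2\kappa}w_l^2\le1$ | $r^{-1/\kappa}$ | $m+N^{1/(2\kappa)}$ |
| $0\le w_1\le\dots\le w_d\le d^{-1/2}$ | $1/r$ | $m+\sqrt N$ |

The second row shows that the supremum in (1) is needed. With many machines, the cost comes from the intermediate scale $r=d^{1/2-1/p}$. For the sets covered by Theorem 3.1, our bound is $\tilde O(N)$ for every $m$, so the $m^3$ term disappears.

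## 6. Conclusion

For Euclidean-Lipschitz convex losses, the communication cost of learning is determined, up to logarithms of the accuracy, by the metric entropy of the hypothesis set. We have not optimized these logarithms. The question of Acharya et al. also covers other norms, nonconvex classes and restricted families of losses. Our upper bound applies to any subfamily of our losses, but we do not characterize these cases.

## A. Postponed Proofs for Section 4

### A.1 Proof of Theorem 4.1

With the expectation taken over $Z\sim\mathcal D^n$, define
$$h(y)=\mathbb E\Big[\gamma F_Z(v_Z(y))+\tfrac12\|g_Z(y)\|^2\Big]-\gamma F^\star+2\delta^2.$$
We call a function *$1$-smooth* if its gradient is $1$-Lipschitz.

**Lemma A.1.** *The function $h$ is convex and $1$-smooth, with $\nabla h(y)=\mathbb Eg_Z(y)$. Moreover:*

*(a) $h(y)\ge\gamma\big(\mathbb EF(v_Z(y))-F^\star\big)+\frac12\mathbb E\|g_Z(y)\|^2$, and both terms are nonnegative.*

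*(b) $h(u)\le\frac52\delta^2$ for some $u\in\mathrm V$.*

*(c) $h(y)\le2h(x)+\|x-y\|^2$ for all $x,y$.*

*Proof.* The bracket in the definition of $h$ is a Moreau envelope. It is therefore convex and $1$-smooth with gradient $g_Z(y)$, and these properties pass to the expectation.

Replace the first example $f$ of $Z$ by an independent copy, and let $v,v'$ be the minimizers before and after. Strong convexity and the Lipschitz condition give $\|v-v'\|^2\le(2\gamma/n)\|v-v'\|$. By exchangeability,
$$\mathbb E[F(v)-F_Z(v)]=\mathbb E[f(v')-f(v)]\le2\gamma/n.$$
Since $2\gamma^2/n=2\delta^2$, this proves (a).

For (b), take $u\in\mathrm V$ within $\delta$ of a minimizer $w^\star$ of $F$, and use $w^\star$ as a candidate in the local problem at $u$.

For (c), smoothness gives $h(y)\le h(x)+\frac12\|\nabla h(x)\|^2+\|x-y\|^2$. By (a) and Jensen's inequality, $\frac12\|\nabla h(x)\|^2\le h(x)$. ∎

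**Lemma A.2.** *The potential $\Phi$ is convex and $1$-smooth, and $\nabla\Phi$ takes values in $\mathrm V$. It satisfies $\Phi(0)\le1$ and $\Phi(\theta)\ge\langle\theta,u\rangle-\frac12$ for $u\in\mathrm V$. If $\zeta$ is a centered Gaussian vector with covariance at most $\lambda I$, then for every $\theta$,*
$$\mathbb E\Phi(\theta+\zeta)\le\Phi(\theta)+\lambda\omega^2/2.$$

*Proof.* Let $\Phi_0(\theta)=\max_{v\in\mathrm V}\{\langle\theta,v\rangle-\frac12\|v\|^2\}$. It is convex, and its gradient is the metric projection onto $\mathrm V$. Averaging gives the first sentence. Next, $\Phi(0)\le\mathrm{gw}(\mathrm V)/\omega\le1$, and the choice $v=u$ gives the lower bound.

For the last claim, Jensen's inequality lets us add independent Gaussian noise, so we may assume that the covariance is $\lambda I$. Put $s=(\omega^{-2}+\lambda)^{1/2}$, so that $0\le s-1/\omega\le\lambda\omega/2$. Then
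$$\mathbb E\Phi(\theta+\zeta)=\mathbb E\Phi_0(\theta+sG)\le\mathbb E\Phi_0(\theta+G/\omega)+(s-1/\omega)\,\mathrm{gw}(\mathrm V),$$
and the claim follows. ∎

**Lemma A.3.** *Let $\bar g$ be the average of the decoded answers of $T$ machines to a fixed query $y$. Then $\mathbb E\bar g=\nabla h(y)$, and for all $\theta\in\mathbb R^d$ and $a\in\mathbb R$,*
$$\mathbb E\,\Phi\big(\theta+a(\bar g-\nabla h(y))\big)\le\Phi(\theta)+\frac{a^2}{T}\big(10h(y)+\delta^2\big).$$

*Proof.* Consider one machine and condition on $g$. Let $e=g^+/R$, which is a unit vector, and write $G_l=t_le+G_l^\perp$ with $G_l^\perp\perp e$. Then $b_lG_l=|t_l|e+b_lG_l^\perp$. The vector $b_lG_l^\perp$ has law $\mathcal N(0,I-ee^\top)$ and is independent of $t_l$. Hence
$$\hat g=\sigma g+\zeta,\qquad\sigma=\sqrt{\pi/2}\;k^{-1}\textstyle\sum_l|t_l|.$$
Here $\sigma$ is independent of $g$, with $\mathbb E\sigma=1$ and $\mathbb E\sigma^2\le2$. Given $(g,\sigma)$, the vector $\zeta$ is centered Gaussian with covariance at most $(2R^2/k)I$. In particular, $\mathbb E\hat g=\nabla h(y)$.

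Apply Lemma A.2 to $a\zeta$, and then smoothness to the centered vector $a(\sigma g-\nabla h(y))$. Since $k\ge\omega^2$,
$$\mathbb E\,\Phi\big(\theta+a(\hat g-\nabla h(y))\big)-\Phi(\theta)\le a^2\,\mathbb E[R^2+\|g\|^2]\le a^2(10h(y)+\delta^2).$$
The last step uses $R^2\le\delta^2+4\|g\|^2$ and Lemma A.1(a). Applying this inequality to the $T$ independent machines in turn, with $a/T$ in place of $a$, proves the lemma. ∎

*Proof of Theorem 4.1.* All of $p_t,x_t,y_t$ lie in $\mathrm V$. Hence $\|g\|\le1$, and $R$ takes at most $1+\lceil\log_2T\rceil$ values. This gives the message lengths.

Let $\alpha=1/320$, so that $a_t^2\le2\alpha A_t$. Take $u$ from Lemma A.1(b), and set
$$D_t=\Phi(\theta_t)-\langle\theta_t,u\rangle+\tfrac12,\qquad\Psi_t=A_th(x_t)+D_t,\qquad\Delta_t=\|p_t-p_{t-1}\|.$$
By Lemma A.2, $D_t\ge0$ and $\Psi_0\le3/2$.

We have $x_t-y_t=(a_t/A_t)(p_t-p_{t-1})$. Use smoothness of $h$ at $y_t$, and bound its linearization at $y_t$ by $h$ at the points $x_{t-1}$ and $u$. This gives
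$$A_th(x_t)\le A_{t-1}h(x_{t-1})+a_th(u)+a_t\langle\nabla h(y_t),p_t-u\rangle+\alpha\Delta_t^2.$$
Since $\Phi$ is convex and $1$-smooth, $\Phi(\theta_{t-1})\ge\Phi(\theta_t)+\langle p_t,\theta_{t-1}-\theta_t\rangle+\frac12\Delta_t^2$. Equivalently,
$$D_t\le D_{t-1}-a_t\langle\bar g_t,p_t-u\rangle-\tfrac12\Delta_t^2.$$
Adding the two inequalities, with $\xi_t=a_t(\nabla h(y_t)-\bar g_t)$,
$$\Psi_t\le\Psi_{t-1}+\tfrac52a_t\delta^2+\langle\xi_t,p_t-u\rangle-(\tfrac12-\alpha)\Delta_t^2.\tag{3}$$

Let $\mathbb E_t$ denote expectation given the earlier rounds, which determine $y_t$ and $\bar\theta=\theta_{t-1}-a_t\nabla h(y_t)$. We have $\mathbb E_t\xi_t=0$ and $p_t=\nabla\Phi(\bar\theta+\xi_t)$. By convexity, Jensen's inequality and Lemma A.3,
$$\mathbb E_t\langle\xi_t,p_t-u\rangle\le\mathbb E_t\big[\Phi(\bar\theta+2\xi_t)-\Phi(\bar\theta+\xi_t)\big]\le\mathbb E_t\Phi(\bar\theta+2\xi_t)-\Phi(\bar\theta)\le\frac{4a_t^2}T\big(10h(y_t)+\delta^2\big).$$
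Lemma A.1(c) gives $a_t^2h(y_t)\le4\alpha\Psi_t+4\alpha^2\Delta_t^2$. We also have $160\alpha=\frac12$, $\alpha+160\alpha^2<\frac12$ and $4a_t/T\le\frac12$. Taking expectations in (3) therefore yields
$$\Big(1-\frac1{2T}\Big)\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}+3a_t\delta^2.$$
Since $(1-\frac1{2T})^T\ge\frac12$, we obtain $\mathbb E\Psi_T\le3+6A_T\delta^2$. As $A_T\ge T^2/640$, it follows that $\mathbb Eh(x_T)\le2000\,\delta^2$.

The last machine's sample is independent of $x_T$. By Lemma A.1(a), $v_Z(x_T)$ has expected excess risk at most $2000\,\delta^2/\gamma=2000/(T\sqrt n)$. Rounding to the net adds at most $\eta$. ∎

### A.2 Proof of Theorem 4.2

Let $\eta=\varepsilon/9$. Since $H(1/4)\ge1$, we have $\Gamma_n(\varepsilon)\ge1+1/(16n\varepsilon^2)$. Note also that $\Gamma_n$ is nonincreasing.

**One machine.** Suppose that $\sqrt n\ge3/\eta$. Lemma A.1 with $T=1$ and $\mathrm V=\{0\}$ shows that $v_Z(0)$ has expected excess risk at most $5/(2\sqrt n)\le\eta$. One machine posts the nearest point of an $\eta$-net, using $\lceil H(\eta)\rceil$ bits, and the theorem follows.

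**Several machines.** Otherwise, let $T=\lceil2000/(\eta\sqrt n)\rceil$. Then $T^2+1\le C/(n\varepsilon^2)\le m$. For $0\le i\le I=\lceil\log_2T\rceil$, let $S_i$ be a smallest $2^{-i}$-net, and put $\mathrm V=\operatorname{conv}S_I$. The net $S_0$ is a single point, and each point of $S_i$ is within $2^{1-i}$ of a point of $S_{i-1}$. By (2),
$$\mathrm{gw}(\mathrm V)\le3\sum_{i=1}^I2^{-i}\sqrt{H(2^{-i})}.$$
All these scales are at least $\varepsilon/C$, so $T^2\mathrm{gw}(\mathrm V)^2\le CI^2\,\Gamma_n(\varepsilon/C)$. Theorem 4.1 thus gives a $2\eta$-accurate protocol of the required cost. It uses shared coins and $N'\le C/\varepsilon^2$ examples.

**Removing the shared coins.** Let $S$ be a smallest $\eta$-net. Group all possible examples $f$ according to the vector $(\lfloor f(s)/\eta\rfloor)_{s\in S}$, and choose a representative in each group. There are at most $(4/\eta)^{|S|}$ representatives, and each example is uniformly within $3\eta$ of its own. We run the protocol on the representatives. Measuring excess risk under the original distribution adds at most $6\eta$.

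For each tuple $(f_0,f_1,\dots,f_{N'})$ of representatives, consider $f_0(\hat w)\in[-1,1]$, where $\hat w$ is the output on the inputs $f_1,\dots,f_{N'}$. By Hoeffding's inequality and a union bound, there is a list of $O(N'|S|\eta^{-2}\log(1/\eta))$ coin outcomes with the following property. For every tuple, the average of $f_0(\hat w)$ over the list is within $\eta$ of its expectation over the coins. Averaging over tuples, the expected risk changes by at most $\eta$ for every distribution on representatives.

The first machine privately draws an entry of the list and adds its index to its message. This costs $H(\eta)+O(\log(1/\varepsilon))$ bits and one more round. The excess risk is at most $2\eta+6\eta+\eta=\varepsilon$. ∎

## B. Postponed Proofs for Section 5

### B.1 Proof of Proposition 5.1

**Lemma B.1.** *Suppose that the machines have independent inputs. Let $Y_i\in\mathbb R^j$ be a centered function of the input of machine $i$, with $\mathbb Ee^{\langle v,Y_i\rangle}\le e^{n\|v\|^2/2}$ for all $v$. If $\Pi$ is the transcript of a deterministic protocol of cost $B$, then*
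$$\mathbb E\,\big\|\mathbb E[\textstyle\sum_iY_i\mid\Pi]\big\|^2\le2nB.$$

*Proof.* Each event $\{\Pi=\pi\}$ is a product set $E_1\times\dots\times E_m$. The inputs therefore remain independent given $\Pi$. For $i\ne i'$, this gives $\mathbb E\langle\mathbb E[Y_i|\Pi],\mathbb E[Y_{i'}|\Pi]\rangle=\mathbb E\langle Y_i,Y_{i'}\rangle=0$.

Let $y=\mathbb E[Y_i|\Pi=\pi]=\mathbb E[Y_i|E_i]$. Jensen's inequality gives $e^{\langle v,y\rangle}\le e^{n\|v\|^2/2}/\mathbb P(E_i)$. Taking $v=y/n$ yields $\|y\|^2\le2n\ln(1/\mathbb P(E_i))$. These bounds sum over $i$ to $2n\ln(1/\mathbb P(\Pi=\pi))$. There are at most $2^B$ transcripts, so the expectation is at most $2nB\ln2$. ∎

*Proof of Proposition 5.1.* We may assume $\mathrm{gw}(X)>0$. Let the ball have center $x_0$ in the range of $P$, and let $\beta$ be uniform on $[-1,1]^j$. We have $\mathbb E\|\beta\|\ge\sqrt j/2$, while a standard Gaussian vector in $\mathbb R^j$ has expected norm at most $\sqrt j$. By averaging over rotations, we can identify the range of $P$ isometrically with $\mathbb R^j$ so that
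$$\mathbb E\sup_{x\in X}\langle\beta,x-x_0\rangle\ge\mathrm{gw}(X)/2.$$

Set $\tau=\mathrm{gw}(X)/(4R\sqrt{n(B+j)})$. Since $\mathrm{gw}(X)\le R\sqrt j$, we have $\tau\le1/4$. Given $\beta$, draw $z\in\{\pm1\}^j$ with independent coordinates and mean $\tau\beta$. The example is
$$f_z(w)=-\frac{\langle z,Pw-x_0\rangle}{2\sqrt j}+\frac12\big(\|Pw-x_0\|-R\big)_+.$$
It is convex and $1$-Lipschitz. Its risk $F_\beta$ satisfies $\mathbb E_\beta F_\beta^\star\le-\tau\,\mathrm{gw}(X)/(4\sqrt j)$.

Fix the coins so that the excess risk, averaged over $\beta$, is at most $\varepsilon$. Let $q$ be the metric projection of $P\hat w-x_0$ onto the centered ball of radius $R$. The linear part of $F_\beta$ has slope at most $\frac12$, so
$$F_\beta(\hat w)\ge-\frac{\tau\langle\beta,q\rangle}{2\sqrt j}.$$

Let $\varphi_l(\beta)=\mathbb E[q_l\mid\beta]$, which is a polynomial in $\beta$. Let $Y$ be the sum of $z-\tau\beta$ over all $N$ examples. Integration by parts and differentiation of the likelihood give
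$$\mathbb E[\beta_lq_l]=\mathbb E\Big[\frac{1-\beta_l^2}2\,\partial_l\varphi_l(\beta)\Big],\qquad\partial_l\varphi_l(\beta)=\frac{\tau\,\mathbb E[q_lY_l\mid\beta]}{1-\tau^2\beta_l^2}.$$
The vector $q$ is a function of $\Pi$ and has norm at most $R$. Given $\beta$, Hoeffding's lemma shows that Lemma B.1 applies to the machines' contributions to $Y$. Hence
$$\mathbb E\langle\beta,q\rangle\le\frac{\tau R}2\,\mathbb E\big\|\mathbb E[Y\mid\Pi,\beta]\big\|\le\tau R\sqrt{nB}\le\mathrm{gw}(X)/4.$$
It follows that $\varepsilon\ge\tau\,\mathrm{gw}(X)/(8\sqrt j)$, which is the claim. ∎

### B.2 Proof of Theorem 5.2

Let $K=\operatorname{conv}S\subseteq\mathrm W$, and in this subsection let $\omega=\mathrm{gw}(S)$. Since $L\ge10$, we have $2L\,2^{-L}\le2^{-L/2}\le\varepsilon$.

Each point of $K$ is close to $S$. The first lemma shows that the difference can be expressed with few directions.

**Lemma B.2.** *There is a set $\mathcal A$ of at most $2|S|^2$ vectors of norm at most $1$ such that*
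$$K\subseteq S+9L\varepsilon\operatorname{conv}\mathcal A.$$

*Proof.* Let $\eta=4\varepsilon$. For $s,s'\in S$, the midpoint lies in $\mathrm W$, so it is within $\eta$ of a point of $S$. Call this point $s*s'$. Let $\mathcal A$ consist of the vectors
$$\frac1\eta\Big(\frac{s+s'}2-s*s'\Big)\qquad\text{and}\qquad\frac{s-s'}{\|s-s'\|},\qquad s,s'\in S,$$
with the convention $0/0=0$. In particular, $0\in\mathcal A$.

Fix $x\in K$, and let $s_x\in S$ be within $\eta$ of $x$. Draw $2^L$ independent points of $S$ with mean $x$, and let $\bar x$ be their average. Then $\mathbb E\|\bar x-x\|\le2^{-L/2}\le\eta$.

Place these points at the leaves of a complete binary tree. Label each internal node by applying $*$ to its children, and let $y\in S$ be the label of the root. The average label of a level, minus that of the level above it, belongs to $\eta\operatorname{conv}\mathcal A$. Therefore $\bar x-y\in L\eta\operatorname{conv}\mathcal A$.

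It follows that $\mathbb E\|y-s_x\|\le(L+2)\eta$. Since $y-s_x$ is $\|y-s_x\|$ times an element of $\mathcal A$, we get $\mathbb E[y-s_x]\in(L+2)\eta\operatorname{conv}\mathcal A$. Thus
$$x-s_x=\mathbb E[\bar x-y]+\mathbb E[y-s_x]\in(2L+2)\eta\operatorname{conv}\mathcal A,$$
and $(2L+2)\eta\le9L\varepsilon$. ∎

The second lemma is Pisier's argument. It places an almost Gaussian vector inside a multiple of $K-K$.

**Lemma B.3.** *There are a symmetric positive semidefinite matrix $M$ and a map $\tilde U:\mathbb R^d\to L(K-K)$ such that*
$$\operatorname{tr}M=\omega,\qquad\|M\|_F\le1,\qquad\mathbb E[\tilde U(G)G^\top]=M,\qquad\mathbb E\|\tilde U(G)-MG\|^2\le\varepsilon^2.$$

*Proof.* Let $U(G)$ maximize $\langle s,G\rangle$ over $s\in S$, and set $M=\mathbb E[U(G)G^\top]$. Then $\operatorname{tr}M=\omega$. For every orthogonal matrix $O$, we have $\operatorname{tr}(MO)=\mathbb E\langle U(G),O^\top G\rangle\le\omega$. The nuclear norm of $M$ therefore equals its trace, so $M$ is symmetric positive semidefinite.

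Let $U=\sum_{i\ge0}U_i$ be the orthogonal expansion into Hermite polynomials of degree $i$. Then $U_1(G)=MG$, and $\|M\|_F^2\le\mathbb E\|U(G)\|^2\le1$. For $|t|\le1$, Mehler's formula gives
$$U^{(t)}(g):=\mathbb E\,U\big(tg+\sqrt{1-t^2}\,G\big)=\sum_it^iU_i(g),$$
and this map takes values in $K$.

Bernstein's inequality gives $|p'(0)|\le2L\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2L$, with $\int p\,d\nu=p'(0)$ for all such $p$.

Set $\tilde U=\int U^{(t)}d\nu(t)$. The measure $\nu$ has total mass zero, so its positive and negative parts have equal mass, at most $L$. Hence $\tilde U$ takes values in $L(K-K)$. Moreover,
$$\tilde U=U_1+\sum_{i>L}\nu_iU_i,\qquad|\nu_i|=\Big|\int t^id\nu\Big|\le2L\,2^{-L}\le\varepsilon.$$
Orthogonality gives the last two claims. ∎

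*Proof of Theorem 5.2.* Assume that (i) fails, so that $\omega>C_1L^2\varepsilon\sqrt B$. We take $C_1\ge1$ large, and the other constants do not depend on it. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, padded with zeros. We abbreviate $\tilde U(G)$ to $\tilde U$.

**Step 1: the top $O(B)$ eigenvalues carry half of the trace.** For an integer $J\ge1$, let $Q$ project onto the span of the eigenvectors with index above $J$. Let $\Xi$ be the maximum of $|\langle v,G\rangle|$ over the vectors $v\in Q\mathcal A$ and the normalized vectors $Q(s-s')/\|Q(s-s')\|$, for $s,s'\in S$. There are at most $3|S|^2$ such vectors. By (2), $\mathbb E\,\Xi^2\le C_2^2B$ for a universal constant $C_2\ge1$.

By Lemma B.2, each $x\in K-K$ can be written as $s-s'+9L\varepsilon(v-v')$ with $v,v'\in\operatorname{conv}\mathcal A$. Then $\|Q(s-s')\|\le\|Qx\|+18L\varepsilon$, and so
$$\langle Qx,G\rangle\le\Xi\,\big(\|Qx\|+36L\varepsilon\big).$$
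Apply this to $x=\tilde U/L$. By Cauchy–Schwarz and Lemma B.3,
$$\sum_{l>J}\lambda_l=\mathbb E\langle Q\tilde U,G\rangle\le C_2\sqrt B\,\big(\|QM\|_F+37L^2\varepsilon\big).$$
We have $\|QM\|_F^2\le\lambda_J\,\omega\le\omega^2/J$. Choosing $J=\lceil16C_2^2B\rceil$ and $C_1\ge148\,C_2$ gives $\sum_{l>J}\lambda_l\le\omega/2$.

**Step 2: choice of the projection.** Let $J_0=\lfloor\omega^2/16\rfloor$. Since $\|M\|_F\le1$, we have $\sum_{l\le J_0}\lambda_l\le\sqrt{J_0}\le\omega/4$. Thus $\sum_{J_0<l\le J}\lambda_l\ge\omega/4$. The failure of (i) gives $J/\omega^2\le C/\varepsilon^2$, so
$$\sum_{J_0<l\le J}\frac1l\le1+\ln\frac{16J}{\omega^2}\le CL.$$
Hence some $j\le J$ satisfies
$$j\lambda_j\ge c\,\omega/L.\tag{4}$$
Let $P$ project onto the first $j$ eigenvectors, and set $\rho=\lambda_j\sqrt j/(80L)$. By (4), $\rho\ge c\,\omega/(L^2\sqrt B)\ge cC_1\varepsilon$. For $C_1$ large enough, $\rho\ge\varepsilon$.

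**Step 3: the projection has entropy proportional to its dimension.** Let $\mathcal N(r)$ be the least number of balls of radius $r$ in the range of $P$ that cover $P\mathrm W$. The set $LP(K-K)$ is covered by $\mathcal N(\rho)^2$ balls of radius $2L\rho$.

With probability at least $3/4$, we have $\|\tilde U-MG\|\le2\varepsilon$. On this event, $PMG$ lies in one of $\mathcal N(\rho)^2$ fixed balls of radius $4L\rho=\lambda_j\sqrt j/20$.

The density of $PMG$ on the range of $P$ is at most $(2\pi\lambda_j^2)^{-j/2}$, and the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Each ball therefore has probability at most $(\sqrt e/20)^j\le12^{-j}$. We conclude that $\mathcal N(\rho)^2\ge\frac34\,12^j\ge9^j$.

**Step 4: localization.** We have $\mathcal N(\rho)\ge3^j$. Also $\mathcal N(2^L\rho)=1$, because $2^L\rho\ge1$. So some $r=2^i\rho$ with $0\le i<L$ satisfies $\mathcal N(r)\ge3^{j/L}\mathcal N(2r)$.

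Take an optimal cover by balls of radius $R=2r$. One of them meets $P\mathrm W$ in a set $X$ that needs at least $3^{j/L}$ balls of radius $r$. This set contains at least that many points at mutual distance at least $r$. Sudakov's inequality gives $\mathrm{gw}(X)^2\ge cr^2j/L$. By (4),
$$\frac{\mathrm{gw}(X)^2}{R\sqrt j}\ge\frac{c\rho\sqrt j}L\ge\frac{c\,j\lambda_j}{L^2}\ge\frac{c\,\omega}{L^3}.$$
Since $j\le J\le CB$, this is (ii). ∎

### B.3 Proof of Theorem 5.3

Consider an $\varepsilon$-accurate protocol of cost $B$. Let $S\subset\mathrm W$ be a maximal set with mutual distances greater than $4\varepsilon$. It is a $4\varepsilon$-net.

Draw $s$ uniformly from $S$, and let every example be the function $w\mapsto\|w-s\|$. For some fixed outcome of the coins, $\mathbb E\|\hat w-s\|\le\varepsilon$. By Markov's inequality, $\|\hat w-s\|\le2\varepsilon$ for at least half of the points $s$. There are at most $2^B$ outputs, and each is within $2\varepsilon$ of at most one point of $S$. Therefore $|S|\le2^{B+1}$.

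Covering a unit segment requires $|S|\ge1/(8\varepsilon)\ge4$. Hence $B\ge1$ and
$$H(4\varepsilon)\le2B.\tag{5}$$

Now apply Theorem 5.2. In case (i), $\mathrm{gw}(S)\le C_1L^2\varepsilon\sqrt B$. In case (ii), Proposition 5.1 gives $\varepsilon\ge c\,\mathrm{gw}(S)/(L^3\sqrt{nB})$. In both cases,
$$\mathrm{gw}(S)^2\le CL^6\,n\varepsilon^2B.\tag{6}$$

Finally, let $r\ge16\varepsilon$. The set $\mathrm W$ contains $2^{H(r)}$ points at mutual distance greater than $r$. Their nearest points in $S$ are at mutual distance at least $r/2$, so Sudakov's inequality gives $r^2H(r)\le C\,\mathrm{gw}(S)^2$. Together with (5) and (6), this yields
$$\Big(1+\frac{r^2}{n(16\varepsilon)^2}\Big)H(r)\le CL^6B.$$
Taking the supremum over $r\ge16\varepsilon$ proves the theorem. ∎
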